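# Interpolation Surrogates for Stochastic Optimization without Condition Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an average of $n$ convex losses of a model's predictions, when evaluating a loss is expensive and fitting the model is cheap. Lavington et al. (2023) proved that stochastic surrogate optimization (SSO) reaches a neighbourhood of the solution, at a rate governed by the condition number $\kappa$ of the losses. We replace their quadratic surrogate by a piecewise-linear one and prove convergence to the exact solution at the rate $(1-\frac{1}{44n})^T$. Each iteration uses one value of one randomly sampled loss. The contraction factor does not depend on $\kappa$, the gradient noise or the convex set of realizable predictions, and its exponent is optimal up to a constant. With full batches, $O(\log(1/\epsilon))$ iterations suffice, even for non-smooth losses. The method evaluates losses away from the model's current predictions. If every query must instead be a realizable prediction vector fixed before sampling, we show that $\tilde\Omega(n\sqrt\kappa)$ calls can be necessary. For unconstrained linear models, a polylogarithmic dependence on $\kappa$ is possible even then.

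## 1 Introduction

When a loss is computed by a simulator or an expert, the number of loss evaluations can matter far more than the work done between them. Surrogate methods exploit this imbalance by turning each oracle answer into a cheap objective, on which the model can be updated many times. For a composite objective $h(\theta)=\ell(f(\theta))$, Johnson and Zhang (2020) and Vaswani et al. (2021) build such objectives in the space of *targets* $z=f(\theta)$.

Lavington et al. (2023) analyze the stochastic version, SSO, for separable losses and a convex target set. Suppose that each of the $n$ losses is $L$-smooth and $\mu$-strongly convex in its own target, and let $\kappa=L/\mu$. With a constant step-size, their Theorem 4.2 gives

$$
\mathbb E\|z_T-z_*\|\lesssim \Big(1-\frac1{2n\kappa}\Big)^{T/2}\|z_0-z_*\|+\sigma\sqrt{\frac{n}{\mu L}}+n\kappa\,\epsilon_{\rm proj}. \tag{1}
$$

Here $\sigma$ measures the gradient noise at the solution and $\epsilon_{\rm proj}$ is a projection error. Decreasing step-sizes reduce the noise term at the rate $\tilde O(1/\sqrt T)$. The projection error includes a bias that survives exact minimization of the surrogates (their Proposition 4.4).

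Later work extends target surrogates to variational inequalities, with relative errors (D'Orazio et al., 2025) or finitely many inner steps (D'Orazio et al., 2026). These rates also depend polynomially on $\kappa$. Accelerated variance reduction (Allen-Zhu, 2017; Lan and Zhou, 2018), applied in the target space, needs $O(n\sqrt\kappa\log(1/\epsilon))$ evaluations.

The closest result without a condition number is due to Dong et al. (2022). For univariate losses coupled by linear constraints, their method uses $O(n\log(n/\epsilon))$ subgradients. It is sequential, and it relies on *choosing* which loss to query next, which a stochastic oracle does not allow. To our knowledge, no earlier linear rate per pass over the data is free of both $\kappa$ and the dimension, under either random sampling or full batches. Our contributions are as follows.

**Interpolation surrogates.** In Section 3, we interpolate each loss on a geometric grid. For unconstrained linear models, this gives a polylogarithmic dependence on $\kappa$ using exactly the oracle access of SSO (Proposition 3.1). Piecewise-linear models are classical in separable programming (Meyer, 1979; Hochbaum and Shanthikumar, 1990; see also Chubanov, 2016). Our argument here is a form of iterative refinement (Adil et al., 2019; Jambulapati et al., 2024).

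**An optimal stochastic rate.** In Section 4, we maintain the grids with one evaluation per sample, without waiting for any particular example. Theorem 4.2, our main result, removes $\kappa$ from the contraction factor in (1) and eliminates both the noise floor and the bias. We borrow per-example surrogates from Mairal (2015), per-example centres from Lan and Zhou (2018), and the contraction of an objective about a centre from Doikov and Nesterov (2020). The new ingredient is a random walk on dyadic intervals that obeys a one-step descent inequality for every convex loss.

**Lower bounds.** The exponent in Theorem 4.2 is optimal up to a constant (Proposition 4.4). For general convex target sets, no method that queries as SSO does can avoid a polynomial dependence on $\kappa$ (Proposition 4.5).

## 2 Problem Formulation

Let $\mathcal Z=f(\Theta)\subseteq\mathbb R^n$ be a known closed convex set, and let $\ell_1,\dots,\ell_n:\mathbb R\to\mathbb R$ be unknown convex functions. Writing $z^i$ for coordinate $i$ of $z$, we solve

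$$
\min_{z\in\mathcal Z}\ \ell(z):=\frac1n\sum_{i=1}^n\ell_i(z^i).
$$

We assume that a minimizer $z_*$ exists. By optimality, there are subgradients $\xi_i\in\partial\ell_i(z_*^i)$ such that

$$
\sum_i\xi_i(z^i-z_*^i)\ge0\qquad\text{for all }z\in\mathcal Z. \tag{2}
$$

Set $\sigma^2=\frac1n\sum_i\xi_i^2$. For differentiable losses, the noise parameter of Lavington et al. equals $(1-1/n)\sigma^2$.

*Example:* For a generalized linear model, $\mathcal Z=\{X\theta:\theta\in\Theta\}$. The features $X$ are known, while the label and loss of example $i$ are hidden in $\ell_i$.

At iteration $t$, a method submits a vector $x_t\in\mathbb R^n$. A batch $B_t\subseteq[n]$ is then drawn independently of the past, with $\Pr(i\in B_t)=q$ for every $i$. The oracle returns $B_t$ and the values $\ell_i(x_t^i)$ for $i\in B_t$, together with derivatives if requested. Single samples correspond to $q=1/n$ and full batches to $q=1$. We count oracle calls only.

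We call a method **restricted** if it always has $x_t\in\mathcal Z$. SSO is restricted. Its line-search variant, SSO-SLS, is not, and neither is our main algorithm. However, every scalar $x_t^i$ used by our algorithm is the prediction of some model on example $i$. If a single index is revealed before the query is made, the algorithm therefore needs only queries in $\mathcal Z$.

## 3 Deterministic Setting

A quadratic surrogate uses the worst-case curvature $L$ everywhere, and this is the source of $\kappa$ in (1). Suppose instead that we interpolate $\ell_i$ at points whose distances from $z^i$ double successively. The interpolant is an upper bound on $\ell_i$. Outside the innermost cells, the midpoint of $z^i$ and $z_*^i$ lies between two knots that both belong to the segment from $z^i$ to $z_*^i$. The interpolant at that midpoint is then at most the average of $\ell_i(z^i)$ and $\ell_i(z_*^i)$. Minimizing the interpolants thus roughly halves the optimality gap, whatever the curvature.

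For a linear model, points on one line in $\mathcal Z$ supply all $n$ grids at once.

**Proposition 3.1.** *Let $\mathcal Z$ be an affine subspace, and let each $\ell_i$ be $L$-smooth and $\mu$-strongly convex, with $L$ and $\mu$ known. For $z_0\in\mathcal Z$ and $\epsilon\in(0,1)$, a restricted method finds $z\in\mathcal Z$ with $\|z-z_*\|\le\epsilon\|z_0-z_*\|$ using*

$$
O\big(\log(2n\kappa)\log(2\kappa/\epsilon)\big)
$$

*full-batch calls. With single samples, the expected number of calls is larger by a factor of at most $n(1+\ln n)$.*

The proof is in Appendix A. This method rebuilds every grid after each step and waits until every example has been sampled. We now remove both costs and allow any convex $\mathcal Z$.

## 4 Stochastic Setting

Assume that a bounded box containing $z_*$ is known; we lift this assumption after Theorem 4.2. Replace $\mathcal Z$ by its intersection with the box, and let $I_i=[a_i,b_i]$ be the range of $z^i$ over $\mathcal Z$. Coordinates with $a_i=b_i$ need no queries and contribute zero to the surrogates and potentials below. Put

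$$
D^2=\frac1n\sum_i|I_i|^2,\qquad \gamma=\frac1{44},\qquad\rho=1-\gamma,\qquad\beta=1-\rho^2\le\frac1{22}.
$$

**The surrogate.** Fix an interval $I$. Its *dyadic intervals* are those obtained by repeated halving. The *ancestors* of a dyadic interval $J$ are the dyadic intervals containing it, including $J$ itself. Define the knot set

$$
K(J)=I\cap\bigcup_{[a,b]\text{ ancestor of }J}\{2a-b,\ a,\ b,\ 2b-a\}.
$$

As in a Whitney decomposition, the knots become denser near $J$. For a convex function $\phi$, let $U_J[\phi]$ be its piecewise-linear interpolant on $K(J)$. If $c$ is the midpoint of $J$, the *interpolation surrogate* is the convex function

$$
S_J[\phi](u)=3\,U_J[\phi]\Big(c+\frac{u-c}{3}\Big)-2\,U_J[\phi](c),\qquad u\in I.
$$

The stretching by a factor of three turns the interpolant into an approximate *lower* bound on $\phi$. As a result, an example with an outdated grid does not block progress on the others.

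**The random move.** Given $u\in I$, the procedure $\mathrm{Move}(J,u)$ returns a dyadic interval. We describe it for $r:=u-c\ge0$; the case $u<c$ is the mirror image.

- If $r<\frac92|J|$, return the right half of $J$ with probability $\frac12+2\beta r/|J|$, and the left half otherwise.
- If $r\ge\frac92|J|$, let $A$ be the largest ancestor of $J$ whose right neighbour $A'=A+|A|$ lies in $[c,c+r/3]$. Let $r'$ be the distance from $c$ to the midpoint of $A'$. Return $A'$ with probability $\beta r/r'$. Otherwise, return a uniformly random half of $J$.

The move does not depend on $\phi$. To state its properties, let $P(J)$ be the average of $\phi$ at the two endpoints of $J$, and let $Q(J)=P(J)-\phi(c)\ge0$.

**Lemma 4.1.** *For every $u\in I$, the move $J'=\mathrm{Move}(J,u)$ is well defined. For every convex $\phi$:*

1. *$K(J')$ has at most one point outside $K(J)\cup\{c\}$.*
2. *$S_J[\phi](u)\le\phi(u)+2Q(J)$.*
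3. *$\mathbb E\,P(J')\le(1-\beta)P(J)+\beta\big(S_J[\phi](u)-2Q(J)\big)$.*

The proof is in Appendix B.1. By part 1, a move costs at most two evaluations. The algorithm spreads them over two consecutive visits to an example.

> **Algorithm 1: Stochastic interpolation surrogate optimization**
>
> **Input:** number of iterations $T$ and inner tolerance $\delta\ge0$.
>
> Initialize $J_i=I_i$ and the visit counts $N_i=0$. For $t=0,\dots,T-1$:
>
> 1. Let $S_i=S_{J_i}[\ell_i]$ if $N_i\ge2$, and $S_i=0$ otherwise. Form $g_t(z)=\frac1n\sum_iS_i(z^i)$. Find $y_t\in\mathcal Z$ with $g_t(y_t)\le\min_{\mathcal Z}g_t+\delta$.
> 2. Choose each coordinate of $x_t$ as follows.
>    - If $N_i=0$, take $a_i$. If $N_i=1$, take $b_i$.
>    - If $N_i\ge2$ is even, take the midpoint of $J_i$.
>    - If $N_i\ge3$ is odd, draw $J_i'=\mathrm{Move}\big(J_i,\frac{\rho u_i+y_t^i}{1+\rho}\big)$. Take the unevaluated point of $K(J_i')$, or any knot if there is none.
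> 3. Query $x_t$. For each $i\in B_t$, store $\ell_i(x_t^i)$. Set $u_i\leftarrow y_t^i$ if $N_i\ge2$ is even, and $J_i\leftarrow J_i'$ if $N_i\ge3$ is odd. Then increment $N_i$.
>
> **Return** $z_T$, the Euclidean projection onto $\mathcal Z$ of the vector of midpoints of $J_1,\dots,J_n$.

The algorithm uses no derivatives and does not need $L$, $\mu$ or $\sigma$. Step 1 makes no oracle calls. It is a convex program in $\theta$ when $f$ is affine and $\Theta$ is convex, and a linear program when $\Theta$ is also polyhedral.

### 4.1 Theoretical Results

#### 4.1.1 Convergence Analysis

Define the nonnegative functions $\phi_i$ and the initial error $M$ by

$$
\phi_i(u)=\ell_i(u)-\ell_i(z_*^i)-\xi_i(u-z_*^i),\qquad
M=\frac1n\sum_i\Big(\frac{\phi_i(a_i)+\phi_i(b_i)}2+|\xi_i||I_i|\Big).
$$

**Theorem 4.2.** *If each $\ell_i$ is $\mu$-strongly convex, then for every $T\ge0$, Algorithm 1 satisfies*

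$$
\frac1n\,\mathbb E\|z_T-z_*\|^2\le\frac3\mu\left[M\Big(1-\frac q{44}\Big)^T+\delta\right].
$$

*If each $\ell_i$ is also $L$-smooth, then $M\le LD^2/4+\sigma D$. In particular:*

*(a) **Single samples:** the contraction factor is $1-\frac1{44n}$.*

*(b) **Full batches:** the contraction factor is $\frac{43}{44}$.*

The proof is in Appendix B.2. Smoothness and noise affect only the initial constant, so they enter the oracle complexity only through a logarithm. Unlike $\epsilon_{\rm proj}$ in (1), the error $\delta$ comes entirely from the inner solver. It can be made arbitrarily small without further oracle calls.

For smooth losses, the box need not be known. Given $z_0\in\mathcal Z$, use the box centred at $z_0$ with half-width $R=e^{qT/176}$. Once $R\ge\|z_0-z_*\|_\infty$, we have $M\le(L+2\sigma)R^2$, and the bound becomes $\frac3\mu[(L+2\sigma)e^{-qT/88}+\delta]$.

Since $\mu$ also enters the complexity only logarithmically, a small regularizer removes the need for strong convexity.

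**Corollary 4.3.** *Let each $\ell_i$ be convex and $G$-Lipschitz, let $|I_i|\le R$ for all $i$, and let $\epsilon\in(0,1]$. Run Algorithm 1 on the losses $\ell_i(u)+\frac{\epsilon G}{2R}\big(u-\frac{a_i+b_i}2\big)^2$, with*

$$
\delta\le\frac{\epsilon^3GR}{24},\qquad T\ge\frac{44}{q}\ln\frac{96}{\epsilon^3}.
$$

*Then $\mathbb E\,\ell(z_T)-\ell(z_*)\le\epsilon GR$.*

This covers the logistic, hinge and absolute losses. The proof is in Appendix B.3.

#### 4.1.2 Lower Bounds

We first show that the exponent in Theorem 4.2 can be improved by at most a constant factor. The construction follows the nested-interval technique of Nemirovski and Yudin (1983). Dong et al. (2022) give a related bound for non-smooth losses.

**Proposition 4.4.** *Let $\mathcal Z=[-1,1]^n$. Consider a randomized method that makes at most $N$ value-and-derivative evaluations in total, at indices and points of its choice. There are losses with $\mu=1/2$ and $L=3/2$ for which its output satisfies*

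$$
\frac1n\mathbb E\|\hat z-z_*\|^2\ge40^{-2-4N/n}.
$$

One may also ask whether a better surrogate, built from queries like those of SSO, could achieve Theorem 4.2. For general convex target sets it cannot.

**Proposition 4.5.** *There are constants $c_0,\kappa_0>0$ such that, for every $\kappa\ge\kappa_0$, there are $n\le\kappa^3$ and a polytope $\mathcal Z\subseteq[0,1]^n$ with the following property. Consider any restricted randomized method that makes at most*

$$
c_0\,n\sqrt\kappa/\log^2\kappa
$$

*single-sample calls and returns $\hat z\in\mathcal Z$. There are $1$-strongly convex, $\kappa$-smooth losses for which $\|\hat z-z_*\|\ge\operatorname{diam}(\mathcal Z)/4$ with probability at least $1/2$.*

On the instances constructed in the proof, Algorithm 1 reaches any fixed fraction of the diameter in $O(n\log\kappa)$ calls. Both propositions are proved in Appendix C.

### 4.2 Benefits of Interpolation Surrogates

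The table compares the number of individual loss evaluations needed for root-mean-square error $\epsilon$. Here $d=\dim\mathcal Z$, and $\Lambda$ denotes a logarithm of $1/\epsilon$ and the problem parameters. The $\Lambda$ of Algorithm 1 does not involve $n$.

| Method | Indices | Evaluations |
|---|---|---|
| SSO | random | $\tilde O(n\kappa+n\sigma^2/(\mu\epsilon)^2)$, down to its bias |
| Accelerated variance reduction | random, plus full passes | $O(n\sqrt\kappa\,\Lambda)$ |
| Cutting planes | full batches | $O(nd\,\Lambda)$ |
| Dong et al. (2022) | chosen one at a time | $O(n\Lambda)$ |
| Algorithm 1 | random, any batch size | $O(n\Lambda)$ |

Random sampling is therefore as efficient, in the worst case and up to a constant, as choosing the indices. Mini-batching gives a linear speed-up all the way to the full batch, where only $O(\Lambda)$ rounds of interaction are needed.

## 5 Discussion

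Our results concern oracle complexity. Algorithm 1 stores a grid for every example, and its surrogate involves all $n$ predictions, so its inner problem costs more than that of SSO. Its contraction factor improves on (1) when $\kappa>22$; for smaller $\kappa$, the gain is the removal of the noise floor and the bias. We have not evaluated it experimentally. Like the analysis of Lavington et al., ours assumes scalar targets and a convex target set. Extending it to vector-valued targets or non-convex target sets remains open.

## Organization of the Appendix

Appendix A treats the deterministic setting, Appendix B the stochastic setting, and Appendix C the lower bounds.

## A Proofs in the Deterministic Setting

*Proof of Proposition 3.1.* Write $\mathcal Z=z_0+V$, where we may assume $V\ne\{0\}$. Let $\Pi$ be the orthogonal projector onto $V$, and let $p_i=\Pi_{ii}$. Every $w\in V$ satisfies $|w^i|\le\sqrt{p_i}\|w\|$.

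For a standard Gaussian vector $\omega$, each event $|(\Pi\omega)^i|<\sqrt{p_i}/(4n)$ has probability at most $1/(4n)$. The event $\|\Pi\omega\|>2\sqrt n$ has probability at most $1/4$. We can therefore find, without oracle calls, a unit vector $v\in V$ with $|v^i|\ge\sqrt{p_i}/(8n^{3/2})$ for all $i$. Coordinates with $p_i=0$ are constant on $\mathcal Z$ and can be ignored.

Let $F=n\ell$, and suppose that $z\in\mathcal Z$ satisfies $F(z)-F(z_*)\le\Gamma$. Put

$$
\eta=\sqrt{\Gamma/L},\qquad k=\big\lceil\log_2(8n^{3/2}\sqrt{2\kappa})\big\rceil.
$$

Query $z$ and $z\pm2^j\eta v$ for $0\le j\le k$. All these points lie in $\mathcal Z$. Let $U_i\ge\ell_i$ be the resulting interpolants, extended by $+\infty$ outside their grids. Strong convexity gives

$$
|z_*^i-z^i|\le\sqrt{2p_i\Gamma/\mu}\le2^k\eta|v^i|.
$$

Let $w=(z+z_*)/2$. If $|w^i-z^i|\ge\eta|v^i|$, then $w^i$ lies between two knots on the segment from $z^i$ to $z_*^i$. In that case, $U_i(w^i)\le\frac12(\ell_i(z^i)+\ell_i(z_*^i))$. Otherwise, $w^i$ lies in a cell of length $\eta|v^i|$, and smoothness gives $U_i(w^i)\le\ell_i(w^i)+L\eta^2(v^i)^2/8$. Summing and using convexity,

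$$
\sum_iU_i(w^i)\le\frac{F(z)+F(z_*)}2+\frac\Gamma8\le F(z_*)+\frac58\Gamma.
$$

A minimizer of $\sum_iU_i$ over $\mathcal Z$ thus has gap at most $5\Gamma/8$, and we repeat from that point.

To start, take $\Gamma_0=\|\Pi\nabla F(z_0)\|^2/(2\mu)$. It bounds the initial gap and is at most $L^2\|z_0-z_*\|^2/(2\mu)$. After $j$ phases,

$$
\|z-z_*\|^2\le\kappa^2(5/8)^j\|z_0-z_*\|^2.
$$

Each phase makes $2k+3$ full-batch calls. With single samples, repeat each query until every index has appeared, which takes at most $n(1+\ln n)$ calls in expectation. ∎

## B Proofs in the Stochastic Setting

### B.1 Proof of Lemma 4.1

Write $J=[a,b]$, $U=U_J[\phi]$, $S=S_J[\phi]$, $P=P(J)$ and $Q=Q(J)$. By symmetry, assume $r=u-c\ge0$, and put $w=c+r/3$. There are no knots in the interior of $J$, so $U$ is affine on $J$ and $U(c)=P$.

Let $J=A_0\subset A_1\subset\dots\subset I$ be the ancestors of $J$, and put $k_j=\max A_j+|A_j|$. Then

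$$
k_0-c=\tfrac32|J|,\qquad 0<k_{j+1}-k_j\le2|A_j|\le2(k_j-c). \tag{3}
$$

**The move is well defined.** In its first case, $2\beta r/|J|<9\beta<1/2$.

In its second case, $k_0\le w$, so $A=A_j$ exists. Since $A'\subseteq[c,w]\subseteq I$, the interval $A'$ is dyadic and $A\ne I$. Maximality gives $w<k_{j+1}$. Using $k_j-c=r'+|A|/2$ and $r'\ge|A|/2$, we obtain

$$
r/3<k_{j+1}-c\le r'+\tfrac52|A|\le6r'.
$$

Hence $\pi:=\beta r/r'\le18\beta<1$.

**Part 1.** If $J'$ is the right half of $J$, its only possible new knots are $c$ and $c+|J|$. For the left half they are $c$ and $c-|J|$.

Suppose that $J'=A'$, and let $e$ be the common endpoint of $A$ and $A'$. Their ancestors of length $H$ are $[e-H,e]$ and $[e,e+H]$ for all dyadic lengths $H$ from $|A|$ up to some $H_0$. For larger lengths, the ancestors coincide. The only knot that $[e,e+H]$ can contribute beyond those of $[e-H,e]$ is $e+2H$. When $H<H_0$, this point is already contributed by $[e-2H,e]$. Thus $K(A')\setminus K(A)\subseteq\{e+2H_0\}$. Since $K(A)\subseteq K(J)$, the claim follows.

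**Part 2.** Suppose first that $w\in J$. Then $S(u)=\lambda(u)$, where $\lambda$ is the affine function agreeing with $\phi$ at $a$ and $b$. Outside $J$, convexity gives $\lambda\le\phi$. On $J$, the function $\lambda-\phi$ is concave and nonnegative, so it is at most twice its midpoint value $Q$.

Now suppose that $w>b$. Consider the sequence of knots consisting of $b$ followed by $\min\{k_j,\max I\}$ for $j=0,1,\dots$. It ends at $\max I$. By (3), its distance from $c$ grows by a factor of at most three at each step. Two consecutive terms therefore satisfy

$$
c<k<w\le k'\le c+3(w-c)=u.
$$

At $k$ and $k'$, the interpolant equals $\phi$, and so lies below the chord of $\phi$ over $[c,u]$. Since $U$ is convex, the same holds at $w$. Thus $U(w)\le\frac23\phi(c)+\frac13\phi(u)$, which gives $S(u)\le\phi(u)-2Q$.

**Part 3.** Let $s$ be the slope of $U$ on $J$. The right and left halves of $J$ satisfy

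$$
P(J_\pm)=P-Q/2\pm s|J|/4.
$$

In the first case of the move, it follows that $\mathbb EP(J')=P-Q/2+\beta rs$. Convexity gives $rs\le3(U(w)-P)=S(u)-P$. Since $1/2\ge2\beta$, the claim follows.

In the second case, convexity gives

$$
U(x)\le P+\frac{x-c}{r}\,(S(u)-P)\qquad\text{for }x\in[c,w].
$$

Both endpoints of $A'$ belong to $K(J)\cap[c,w]$, so $P(A')\le P+\frac{r'}r(S(u)-P)$. Consequently,

$$
\mathbb EP(J')\le P+\beta(S(u)-P)-\frac{1-\pi}2\,Q.
$$

Finally, $(1-\pi)/2\ge(1-18\beta)/2\ge2\beta$, because $\beta\le1/22$. ∎

### B.2 Proof of Theorem 4.2

By Lemma 4.1(1) and induction, $\ell_i$ is known on $K(J_i)$ whenever $N_i\ge2$. The algorithm is therefore well defined.

Let $P_i$ and $Q_i$ denote $P$ and $Q$ for the function $\phi_i$. For the current surrogate $S_i$, define the convex function

$$
\Delta_i(u)=S_i(u)-S_i(z_*^i)-\xi_i(u-z_*^i).
$$

Step 1 of the algorithm and (2) give

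$$
\frac1n\sum_i\Delta_i(y_t^i)\le\delta. \tag{4}
$$

This is the only inequality that couples the examples.

**One example.** Suppose that $N_i\ge2$. The map $\phi\mapsto S_J[\phi]$ is linear and fixes affine functions, so

$$
\Delta_i(u)=S_{J_i}[\phi_i](u)-S_{J_i}[\phi_i](z_*^i).
$$

Since $\phi_i(z_*^i)=0$, Lemma 4.1(2) yields $\Delta_i(u)\ge S_{J_i}[\phi_i](u)-2Q_i(J_i)$. Lemma 4.1(3) then gives

$$
\mathbb E\,P_i(\mathrm{Move}(J_i,u))\le\rho^2P_i(J_i)+\beta\Delta_i(u). \tag{5}
$$

Also, $\phi_i\ge0$ implies $S_{J_i}[\phi_i]\ge-2P_i(J_i)$ and $Q_i(J_i)\le P_i(J_i)$. Hence

$$
\Delta_i(u)\ge-4P_i(J_i). \tag{6}
$$

**The potential.** With $G_i=|\xi_i||I_i|$, define

$$
\Psi_i=\begin{cases}
\rho^{N_i-2}\big(P_i(I_i)+G_i\big)-G_i,&N_i\in\{0,1\},\\
P_i(J_i),&N_i\ge2\text{ even},\\
\rho P_i(J_i)+\gamma\Delta_i(u_i),&N_i\ge3\text{ odd}.
\end{cases}
$$

Using (6) for the last case, we always have

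$$
\Psi_i\ge(1-5\gamma)P_i(J_i). \tag{7}
$$

Condition on the history up to and including $y_t$. Let $\Psi_i^+$ be the potential that example $i$ will have if it is sampled at iteration $t$. We claim that

$$
\mathbb E\,\Psi_i^+\le\rho\Psi_i+\gamma\Delta_i(y_t^i). \tag{8}
$$

If $N_i\in\{0,1\}$, then $S_i=0$, so $\Delta_i(y_t^i)\ge-G_i$. Since $\Psi_i^+=\rho\Psi_i-\gamma G_i$, the claim holds.

If $N_i\ge2$ is even, then $J_i$ does not change and $u_i$ becomes $y_t^i$. Thus (8) holds with equality.

If $N_i\ge3$ is odd, use (5), the convexity of $\Delta_i$ and the identity $\beta=\gamma(1+\rho)$:

$$
\mathbb E\,\Psi_i^+\le\rho^2P_i(J_i)+\gamma\rho\Delta_i(u_i)+\gamma\Delta_i(y_t^i)=\rho\Psi_i+\gamma\Delta_i(y_t^i).
$$

**The recursion.** Each example is sampled with probability $q$, independently of its proposed move. Its potential is unchanged if it is not sampled. Let $\bar\Psi_t$ be the average potential at the start of iteration $t$. Combining (4) and (8),

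$$
\mathbb E\bar\Psi_{t+1}\le(1-\gamma q)\,\mathbb E\bar\Psi_t+\gamma q\,\delta.
$$

Since $\bar\Psi_0\le\rho^{-2}M$, we obtain $\mathbb E\bar\Psi_T\le\rho^{-2}M(1-\gamma q)^T+\delta$.

Let $c_i$ be the final midpoint of $J_i$. Strong convexity gives

$$
\frac\mu2(c_i-z_*^i)^2\le\phi_i(c_i)\le P_i(J_i).
$$

Projection onto $\mathcal Z$ does not increase the distance to $z_*$. By (7),

$$
\frac1n\mathbb E\|z_T-z_*\|^2\le\frac{2}{\mu(1-5\gamma)}\Big[\rho^{-2}M(1-\gamma q)^T+\delta\Big].
$$

The stated bound follows from $2\cdot\frac{44}{39}\cdot(\frac{44}{43})^2<3$.

For $L$-smooth losses, $\phi_i(u)\le\frac L2(u-z_*^i)^2$, so $P_i(I_i)\le L|I_i|^2/4$. Cauchy–Schwarz gives $\frac1n\sum_iG_i\le\sigma D$, which proves the bound on $M$. ∎

### B.3 Proof of Corollary 4.3

Let $\tilde z$ minimize the regularized objective over $\mathcal Z$. The regularized losses are $(\epsilon G/R)$-strongly convex, and their subgradients on $I_i$ have magnitude at most $2G$. For these losses, $\phi_i(u)\le4G|u-\tilde z^i|$, and hence $M\le4GR$. Theorem 4.2 gives

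$$
\frac1n\mathbb E\|z_T-\tilde z\|^2\le\frac{3R}{\epsilon G}\cdot\frac{\epsilon^3GR}{12}=\frac{\epsilon^2R^2}4.
$$

By Lipschitz continuity and Cauchy–Schwarz, $\mathbb E\ell(z_T)-\ell(\tilde z)\le\epsilon GR/2$. The regularizer takes values in $[0,\epsilon GR/8]$ on $\mathcal Z$, so $\ell(\tilde z)-\ell(z_*)\le\epsilon GR/8$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Proposition 4.4

Let $\psi$ be the odd function equal to $-u$ on $[0,\frac12]$, to $12(1-u)^3-8(1-u)^2$ on $[\frac12,1]$, and to zero on $[1,\infty)$. It is continuously differentiable, and $|\psi''|\le20$ almost everywhere.

Put $\alpha=1/40$. For signs $s_0,s_1,\dots$, define

$$
c_k=\sum_{j<k}s_j\alpha^{j+1},\qquad
\ell_s(u)=\frac{u^2}2+\sum_{k\ge0}s_k\alpha^{2k+1}\psi\Big(\frac{u-c_k}{\alpha^k}\Big).
$$

The series and its derivative converge uniformly. The intervals $W_k=(c_k-\alpha^k,c_k+\alpha^k)$ are nested. Term $k$ and its derivative vanish outside $W_k$, and the term is affine on $W_{k+1}$. The second derivatives of the terms therefore have disjoint supports and magnitude at most $1/2$. It follows that $\ell_s$ is $\frac12$-strongly convex and $\frac32$-smooth. Its derivative at $c_\infty$ is $c_\infty-\sum_ks_k\alpha^{k+1}=0$, so $c_\infty$ is its minimizer.

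Draw independent uniform signs for each of the $n$ losses, and give the method the following extra information. Suppose that $k$ signs of a loss have been revealed and that the loss is queried at $u$. While $u\in W_k$, reveal $s_k$ and increment $k$. The revealed signs then determine the oracle's answer.

The two possibilities for $W_{k+1}$ are disjoint, so each revelation is followed by another with probability at most $1/2$. A query thus reveals at most two signs in expectation. The unrevealed signs remain independent and uniform.

If $k_i$ signs of loss $i$ have been revealed at the end, the conditional variance of $z_*^i$ is at least $\alpha^{2k_i+2}$. Since $\mathbb E\sum_ik_i\le2N$, Jensen's inequality bounds the mean squared error from below by $\alpha^{2+4N/n}$. Some fixed choice of signs attains at least this average. ∎

### C.2 Proof of Proposition 4.5

We hide a path in a de Bruijn graph and use a coupling in the style of probabilistic zero-chain arguments (Arjevani et al., 2019). For large $\kappa$, put

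$$
K=\Big\lfloor\frac{\sqrt{\kappa-1}}8\Big\rfloor,\qquad
\tau=\frac1{8K},\qquad m=\lceil5\log_2K\rceil,\qquad N=\Big\lfloor\frac K{2m}\Big\rfloor.
$$

**The instance.** Index the coordinates by pairs in $[K]\times\{0,1\}^m$, and call the first component the *layer*. Then $n=K2^m\le\kappa^3$.

For $s\in\{0,1\}^K$, let $e_l(s)=(l,(s_{l-m+1},\dots,s_l))$, with $s_j=0$ for $j\le0$. Let $v(s)$ be the indicator vector of $\{e_1(s),\dots,e_K(s)\}$, and let $\mathcal Z$ be the convex hull of all the $v(s)$. Each layer of a point in $\mathcal Z$ is a probability vector, so $\operatorname{diam}(\mathcal Z)^2\le2K$.

Draw $s$ uniformly, and let $w_l$ be $e_l(s)$ with its last bit flipped. Every coordinate has loss $u^2/2$. The coordinates $w_1,\dots,w_K$ carry the additional penalty $\frac{\kappa-1}2(u-\tau)_+^2$.

Since $n\ell(z_*)\le n\ell(v(s))=K/2$, Cauchy–Schwarz gives

$$
\sum_lz_*^{w_l}\le K\tau+\frac K{\sqrt{\kappa-1}}\le\frac14.
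$$

Every $s'\ne s$ satisfies $e_l(s')=w_l$ at the first position $l$ where it differs from $s$. Any representation of $z_*$ as a convex combination therefore gives weight at least $3/4$ to $v(s)$. Thus

$$
z_*^{e_l(s)}\ge3/4\qquad\text{for all }l. \tag{9}
$$

**Truncated runs.** Let $T=\lfloor nN/(8m)\rfloor=\Omega(n\sqrt\kappa/\log^2\kappa)$. We may assume that the method makes exactly $T$ calls. For $0\le j<N$, let *run $j$* be its execution when only $w_1,\dots,w_{jm}$ are penalized. All runs, including the true one, share their internal randomness and sampled indices $i_t$. Run $j$ is independent of the bits of $s$ after position $jm$.

Say that a run *hits* $w_l$ at time $t$ if $i_t=w_l$ and $x_t^{w_l}>\tau$. Let $T_j$ be the first time that run $j$ hits some $w_l$ with $l>jm$, with $T_j=\infty$ if this never happens. A penalty affects an answer only when it is hit. Run $j$ therefore agrees with the true run up to and including the query at time $T_j$. In particular, $T_j$ is also the first such hitting time in the true run, and $T_0\le T_1\le\dots\le T_{N-1}$.

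**Long jumps are unlikely.** For $l>(j+1)m$, the coordinate $w_l$ is uniform in its layer and independent of run $j$. A query in $\mathcal Z$ has at most $8K$ coordinates above $\tau$ in each layer, and it is fixed before $i_t$ is drawn. Run $j$ therefore hits $w_l$ at a given time with probability at most $8K2^{-m}/n$. By a union bound over $j$, $l$ and $t$, any such hit occurs with probability at most

$$
NKT\cdot\frac{8K2^{-m}}n\le\frac8K.
$$

**Short jumps are slow.** Call $\{w_l:(j-1)m<l\le jm\}$ *block $j$*. If there is no long jump and $T_{N-1}<\infty$, then the hit at time $T_j$ lies in block $j+1$ for every $j$. The index sequence must then visit blocks $1,\dots,N$ in order.

Given $s$, a greedy search for such a subsequence advances with probability at most $m/n$ per step. By Markov's inequality, it completes with probability at most $Tm/(nN)\le1/8$. Thus, with probability at least $7/8-8/K$, the true output equals the output of run $N-1$.

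**The output.** For $l>K/2$, the coordinate $e_l(s)$ is uniform in its layer and independent of run $N-1$. At most four coordinates per layer of that run's output exceed $1/4$. Except with probability $4K2^{-m}$, this output is therefore at most $1/4$ at every $e_l(s)$ with $l>K/2$.

For large $K$, all these events hold together with probability at least $1/2$. By (9), they imply

$$
\|\hat z-z_*\|^2\ge\frac K2\cdot\frac14\ge\frac{\operatorname{diam}(\mathcal Z)^2}{16}.
$$

Averaging over $s$ yields a fixed instance with the same guarantee. ∎
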